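# On Tensor Network Sketches and Isoperimetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the bond dimension of a random tensor network must be before it can replace a Gaussian vector in random projection and trace estimation. For networks with $n$ sites of dimension $d$, we show that (a) on every bounded-degree graph with edge expansion $h$, the least bond dimension that matches the Gaussian variance lies between $d^{1/h}/3$ and $d^{O(1/h)}$, (b) on the $k$-dimensional grid with bond dimension $d^b$, the logarithm of the optimal number of queries is $n\,d^{-\Theta(b^k)}$, up to an additive $O(\log n)$, and (c) for fixed $d$, planar grids (PEPS) therefore admit efficient sketches at bond dimension $\exp(\Theta(\sqrt{\log n}))$ and no lower. Independent Gaussian cores need bond dimension polynomial in $n$ to have bounded variance. Our upper bounds are non-adaptive, and our query lower bounds hold for all adaptive algorithms in exact arithmetic.

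## 1 Introduction

Random projection is a basic tool for learning from high-dimensional data. When the data are tensors of order $n$, as with polynomial kernels or many-body models, a dense Gaussian vector is too large to store. The usual remedy is to draw the random vectors, called *probes*, in a tensor network format (Rakhshan & Rabusseau, 2020; Ahle et al., 2020; Ma & Solomonik, 2022). The cost of a probe is then governed by its bond dimension $\chi$.

Camaño et al. (2026) ask what should take the place of a Gaussian vector in tensor network computations. They study tensor trains with independent Gaussian cores and find that these behave well precisely when $\chi\gtrsim n$. Bujanović et al. (2026) and Cazeaux et al. (2026) obtain related guarantees. For Kronecker probes, where $\chi=1$, Meyer et al. (2025) prove exponential query lower bounds, assuming that the queries are well conditioned.

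To our knowledge, the optimal bond dimension has not been determined for networks with cycles, including the widely used projected entangled pair states (PEPS). We determine it, up to a constant power, for grids of every dimension and for expanders. The answer is set by the isoperimetry of the graph, and it is attained by cores built from error-correcting codes.

### 1.1 Notation

Throughout, $G=(V,E)$ is a connected graph with $n\ge2$ vertices and maximum degree at most $\Delta$. For $B\subseteq V$, the set of edges leaving $B$ is $\partial B$. The edge expansion is $h=\min_{0<|B|\le n/2}|\partial B|/|B|$. We fix $d\ge2$ and write
$$N=d^n,\qquad t_0=\lceil\log_2d\rceil,\qquad \sigma=\lceil\log_2(33\Delta)\rceil .$$
The Euclidean, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The orthogonal projection onto $S$ is $P_S$. Logarithms are natural unless a base is shown.

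### 1.2 Problem Setup

A *tensor network* on $G$ has one core at each vertex. The core has a site index of size $d$ and an index of size at most $\chi$ for each incident edge. Multiplying the cores and summing over the edge indices gives a vector in $\mathbb R^N$. Let $\mathcal T_\chi$ be the set of these vectors. Fixing the indices on $\partial B$ shows that the flattening of $\omega\in\mathcal T_\chi$ with rows indexed by the sites in $B$ satisfies
$$\operatorname{rank}(\omega_B)\le\chi^{|\partial B|}.\tag{1}$$

A *probe* is a random $\omega\in\mathcal T_\chi$ with $\mathbb E\,\omega\omega^\top=I$. Its *kurtosis* is $\kappa=\sup_{\|a\|=1}\mathbb E\langle a,\omega\rangle^4$.

We consider two tasks. In *norm estimation*, an algorithm estimates $\|a\|^2$ from measurements $\langle a,\omega\rangle$. In *trace estimation*, it estimates $\operatorname{tr}A$, for $A\succeq0$, from full products $A\omega$. Queries $\omega\in\mathcal T_\chi$ may be randomized and adaptive, and computation is free. On every input, the estimate must be within a factor of two with probability at least $2/3$.

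| Term | Symbol | Description |
|---|---|---|
| network vectors | $\mathcal T_\chi$ | networks on $G$ with bond dimension at most $\chi$ |
| kurtosis | $\kappa$ | worst fourth moment of a probe |
| query complexities | $m_{\rm norm},\,m_{\rm trace}$ | least number of queries for each task |
| bottleneck weight | $\nu$ | see Definition 2.5 |

By Minkowski's inequality, $\mathbb E(\omega^\top A\omega)^2\le\kappa(\operatorname{tr}A)^2$ for $A\succeq0$. Averaging over $\lceil3\kappa/\varepsilon^2\rceil$ independent probes therefore gives relative error $\varepsilon$ with probability $2/3$. The case $A=aa^\top$ is a random projection. In particular,
$$m_{\rm norm},\ m_{\rm trace}\le\lceil12\kappa\rceil.\tag{2}$$

We ask *which bond dimension a given graph needs for these tasks to be easy*. Our contributions are as follows.

1. On every graph, we find the least bond dimension that matches the Gaussian variance, up to a constant power and a factor of three.
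2. We construct probes of small kurtosis from any partition of the graph into well-connected patches.
3. We prove a query lower bound on every graph, with no conditioning assumption.
4. We show that the two bounds meet on grids.

Section 2 states the results, Section 3 explains the proofs, and Section 4 discusses related work and what remains open. Appendix A contains complete proofs.

## 2 Main Results

### 2.1 Matching the Gaussian variance

The natural first attempt does not work well on any graph of bounded degree.

**Proposition 2.1.** The probe with independent Gaussian cores has $\kappa\ge(1+2\chi^{-\Delta})^{n/(\Delta+1)}$.

Thus Gaussian cores need $\chi=\Omega(n^{1/\Delta})$ to have bounded kurtosis. A dense Gaussian vector has the stronger property
$$\operatorname{Var}(\omega^\top A\omega)\le2\|A\|_F^2\quad\text{for every symmetric }A.\tag{3}$$

**Theorem 2.2 (Gaussian variance).** Let $\chi_G$ be the least bond dimension of a probe on $G$ that satisfies (3). Then
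$$\tfrac13\,d^{1/h}\le\chi_G\le d^{\,12\sigma(\Delta+2)/h}.$$

On every bounded-degree expander, a bond dimension independent of $n$ therefore suffices.

### 2.2 Probes of small kurtosis

Grids have poor expansion, so (3) is expensive for them. Bounded kurtosis is much cheaper, because it only requires expansion inside small patches.

**Definition 2.3 (layout).** A *layout* consists of a partition of $V$ into connected patches, a tree on the patches, and an integer $a_e\ge0$ for each edge $e$ of $G$ that joins two patches adjacent in the tree. The *width* $r_\tau$ of a tree link $\tau$ is the sum of its $a_e$. The *load* of a vertex is $t_v=t_0+\sum_{e\ni v}a_e$, and $t(B)=\sum_{v\in B}t_v$.

For an integer $\beta\ge1$, the layout has *congestion* at most $\beta$ if every $a_e\le\beta$ and
$$t(B)\le\beta\,|E(B,U\setminus B)|$$
for every patch $U$ and every $B\subseteq U$ with $|B|\le2|U|/3$. Here $E(B,U\setminus B)$ is the set of edges between the two sets.

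**Theorem 2.4 (upper bound).** A layout of congestion at most $\beta$ yields a probe with bond dimension $2^{6\sigma\beta}$ and
$$\kappa\le3\prod_\tau\bigl(1+2^{1-r_\tau}\bigr).$$

### 2.3 Bottlenecks

The obstruction to sketching is a set of sites whose dimension exceeds what its boundary can carry.

**Definition 2.5 (bottleneck weight).** A set $B$ is a *bottleneck* if $d^{|B|}\ge80\chi^{|\partial B|}$. The *bottleneck weight* $\nu$ is the maximum of $\sum_j\chi^{-|\partial B_j|}$ over families of disjoint bottlenecks.

**Theorem 2.6 (lower bound).** For every $G$, $d$ and $\chi$, and an absolute constant $C_0$,
$$\log m_{\rm norm}\ge\frac{\nu}{160}-7,\qquad \log m_{\rm trace}\ge\frac{\nu}{800}-\log(nd\chi^\Delta)-C_0 .$$

### 2.4 Optimality on grids

**Theorem 2.7 (grids).** For each $k\ge1$ there are constants $b_0,c,C>0$ with the following property. On the grid $\{1,\dots,\ell\}^k$ with $n=\ell^k$ sites, for every $d\ge2$ and every $\chi=d^b$ with $b\ge b_0$,
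$$n\,d^{-Cb^k}-7\ \le\ \log m_{\rm norm}\ \le\ 2n\,d^{-cb^k}+4,$$
$$n\,d^{-Cb^k}-C\log n\ \le\ \log m_{\rm trace}\ \le\ 2n\,d^{-cb^k}+4 .$$

Both complexities are non-increasing in $\chi$, so solving for $b$ gives the threshold.

**Corollary 2.8.** Fix $k$, $d$ and $\delta>0$. For either task and any query budget between $100$ and $\exp(n^{1-\delta})$, the least sufficient bond dimension is
$$\exp\bigl(\Theta((\log n)^{1/k})\bigr).$$

For PEPS, 100 non-adaptive probes suffice at bond dimension $\exp(C\sqrt{\log n})$. At bond dimension $\exp(c\sqrt{\log n})$, even $\exp(n^{0.99})$ adaptive queries do not.

**Remark 2.9.** For fixed $k$ and $d$, the probes attaining this threshold can be sampled in expected polynomial time. Their inner products with Kronecker vectors can be computed exactly in polynomial time. See Appendix A.5.

## 3 Proof Ideas

This section states the three key lemmas and sketches how they are used.

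**Sketch of the upper bounds.** Call a random array *standard to order four* if its mixed moments of degree at most four equal those of independent symmetric variables with variance one and fourth moment at most three.

**Lemma 3.1.** Consider a connected graph with vertex set $U$, maximum degree at most $\Delta$, and integer loads $t_v\ge1$. Let $\beta\ge1$ be an integer such that $t(B)\le\beta|\partial B|$ whenever $|B|\le2|U|/3$. Then some random network on this graph, with site dimensions $2^{t_v}$ and bond dimension $2^{6\sigma\beta}$, is standard to order four.

Gaussian cores fail because a single vertex can decouple from its neighbors. We prevent this by supporting each core on a linear code. The local codes are chosen so that any two globally consistent labelings differ at more than two thirds of the vertices. Random signs on the cores then give four-wise independent signs on the labelings. Theorem 2.4 follows by treating each patch as one large core of a tree network.

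**Sketch of the lower bound.** An algorithm that makes $m$ queries learns the answers on their entire span. An orthonormal basis of this span may involve arbitrarily large cancellations, so estimates for individual queries are not enough. Ranks of flattenings are unaffected by the size of the coefficients, and we bring them in through the following inequality.

**Lemma 3.2.** Let $A_1,\dots,A_D$ be complex matrices of equal size, with horizontal concatenation $A^{\rightarrow}$ and vertical concatenation $A^{\downarrow}$. If $x$ is a standard complex Gaussian vector and $0<\theta\le1$, then
$$\mathbb E\Bigl\|\sum_sx_sA_s\Bigr\|_*\le\Bigl(1-\frac\theta{10}\Bigr)\|A^{\rightarrow}\|_*+\frac{\theta^{3/2}}{10}\|A^{\downarrow}\|_* .$$

Applying it once per bottleneck gives a sum of nuclear norms over all subsets of bottlenecks. Each term is bounded by (1) and Cauchy–Schwarz, and the sum factorizes.

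**Lemma 3.3.** There is a random $u\in\mathbb R^N$ with $\|u\|^2=N$ such that, for every $m$ and every subspace $S$ spanned by $m$ vectors of $\mathcal T_\chi$,
$$\mathbb E\|P_Su\|\le2m\,e^{-\nu/160}.$$

Such a vector can be hidden in Gaussian noise even when it dominates the norm. For full matrix–vector products, we hide it in a fixed dictionary of polynomially many vectors.

**Why the bounds meet.** A cube of side $s$ has dimension $d^{s^k}$, and its boundary carries dimension $d^{O(bs^{k-1})}$. Cubes with $s\ll b$ can serve as patches, and cubes with $s\gg b$ are bottlenecks. At $s\asymp b$, each cube contributes $d^{-\Theta(b^k)}$ to either bound.

## 4 Discussion

The closest upper bounds are those of Rakhshan & Rabusseau (2020) and Camaño et al. (2026), who show $\kappa\le3(1+2/\chi)^{n-1}$ for Gaussian tensor trains. On a path this is sharper than our bound. Our composition of patches follows the moment calculation of Rakhshan & Rabusseau and the tree sketches of Ahle et al. (2020). Gluing pseudorandom patches of logarithmic size is also central to the low-depth unitary designs of Schuster et al. (2025). The spin model behind Proposition 2.1 is the real form of the one in Hayden et al. (2016).

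Lemma 3.1 uses codes defined by local constraints on a graph (Tanner, 1981; Sipser & Spielman, 1996). Deriving independence from a position where one key differs from all the others is a device of tabulation hashing (Thorup & Zhang, 2012). The lemma needs only a cut condition, so it avoids the losses that come from routing a circuit through the graph.

The closest lower bound is that of Meyer et al. (2025). From them we take the idea of planting a random product vector in Gaussian noise. Truncating a likelihood calculation to handle adaptivity follows Simchowitz et al. (2017). Lemma 3.2 refines the easy direction of the noncommutative Khintchine inequality (Lust-Piquard & Pisier, 1991). Summing over subsets of bottlenecks, and charging each subset the product of its widths through a nuclear norm, is a technique used by Mianjy & Arora (2019) for dropout.

Several questions remain open. We do not identify the best constants in Theorem 2.7. Theorem 2.2 applies to every graph, but we do not claim that Theorems 2.4 and 2.6 match on every graph. Finally, our results count queries, and they do not remove the cost of contracting a probe with a general PEPS.

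## A Proofs of the Main Results

### A.1 Coded cores

**Proof of Lemma 3.1.** If $|U|=1$, use independent signs. Otherwise put $w=3\sigma\beta$. A *labeling* assigns $x_v\in\mathbb F_2^{t_v}$ to each vertex and $y_e\in\mathbb F_2^{2w}$ to each edge. Its *view* at $v$ consists of $x_v$ and the labels of the incident edges.

At each vertex, independently draw a uniformly random binary matrix $H_v$ with $w\deg(v)-\sigma$ rows, acting on the view. Let $\mathcal C$ be the linear space of labelings whose view at every $v$ lies in $\ker H_v$. We show that with positive probability:

- (i) every $x=(x_v)$ extends to an element of $\mathcal C$;
- (ii) every nonzero element of $\mathcal C$ has a nonzero view at more than $2|U|/3$ vertices.

For a connected set $B$ with $e(B)$ internal edges, the number of checks at its vertices is
$$R(B)=2w\,e(B)+w|\partial B|-\sigma|B|.$$

*Dependent checks.* Let $\mathcal D_B$ be the event that there are nonzero vectors $\lambda_v$, $v\in B$, for which the functional $\sum_{v\in B}\lambda_v^\top H_v$ has zero coefficients on all edge variables. There are at most $2^{R(B)}$ choices of the $\lambda_v$. For each choice, $2w(e(B)+|\partial B|)$ independent uniform bits must vanish. Hence $\Pr(\mathcal D_B)\le2^{-\sigma|B|}$.

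A dependency among the checks restricts to a dependency on each connected component of its support. So if no $\mathcal D_B$ occurs, the checks are linearly independent as functionals of $y$, which gives (i).

*Small codewords.* For $|B|\le2|U|/3$, let $\mathcal P_B$ be the event that some labeling vanishes on $\partial B$ and has a nonzero view in $\ker H_v$ at every $v\in B$. For larger $B$, let $\mathcal P_B$ be empty. Since $w|\partial B|\ge3\sigma t(B)\ge t(B)+2\sigma|B|$, a union bound gives
$$\Pr(\mathcal P_B)\le2^{t(B)+2we(B)-R(B)}=2^{t(B)+\sigma|B|-w|\partial B|}\le2^{-\sigma|B|}.$$
If a codeword violates (ii), then $\mathcal P_B$ occurs for a connected component $B$ of its support.

*Avoiding both.* The event $\mathcal E_B=\mathcal D_B\cup\mathcal P_B$ depends only on $(H_v)_{v\in B}$, and
$$\Pr(\mathcal E_B)\le2\cdot2^{-\sigma|B|}\le(6e\Delta)^{-|B|}.$$
The Lovász local lemma states that if $p_B\in(0,1)$ and $\Pr(\mathcal E_B)\le p_B\prod_{B'\cap B\ne\emptyset}(1-p_{B'})$ for all $B$, then all the events are avoided with probability at least $\prod_B(1-p_B)$.

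Take $p_B=(4e\Delta)^{-|B|}$. By the standard count, a vertex lies in at most $(e\Delta)^j$ connected sets of size $j$. Thus $\sum_{B'\ni v}p_{B'}\le1/3$, and
$$\prod_{B'\cap B\neq\emptyset}(1-p_{B'})\ge(2/3)^{|B|}.$$
The hypothesis holds, so all the events are avoided with probability at least $(2/3)^{|U|}$. Fix such matrices.

*The network.* At each vertex, draw an independent uniform sign $\varepsilon_v(z)$ for every possible view $z$. Define the core by $\varepsilon_v(z)\mathbf 1[H_vz=0]$. For $c\in\mathcal C$ with views $c_v$, put $\varepsilon(c)=\prod_v\varepsilon_v(c_v)$. By (i), every $x$ has the same number $K\ge1$ of extensions. After rescaling one core, the network has entries
$$g(x)=K^{-1/2}\sum_{c\text{ extends }x}\varepsilon(c).$$

Let $c_1,\dots,c_j$ be distinct codewords, with $1\le j\le4$. By (ii), each difference $c_1-c_i$, $i>1$, has zero view at fewer than $|U|/3$ vertices. So at some vertex the view of $c_1$ differs from all the others, and $\mathbb E\prod_i\varepsilon(c_i)=0$. The signs $\varepsilon(c)$ are therefore four-wise independent. The entries $g(x)$ are normalized sums over disjoint sets of them, so $g$ is standard to order four. ∎

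### A.2 Variance bounds

**Proof of Proposition 2.1.** The probe is $\chi^{-|E|/2}$ times the contraction of standard Gaussian cores. Apply Wick's formula to the fourth power of one entry. Each vertex chooses one of three pairings. After normalization, an edge contributes $1$ if its endpoints choose the same pairing and $1/\chi$ otherwise.

Take an independent set of at least $n/(\Delta+1)$ vertices, and keep only the terms in which all other vertices choose the first pairing. Each vertex of the set contributes a factor of at least $1+2\chi^{-\Delta}$. ∎

**Proof of Theorem 2.2.** If $|B|\le2n/3$, then $|\partial B|\ge h|B|/2$. Apply Lemma 3.1 with $t_v=t_0$ and $\beta=\lceil2t_0/h\rceil$, and restrict each site index to $d$ values. The restricted array is still standard to order four, so
$$\operatorname{Var}(\omega^\top A\omega)=2\sum_{i\ne j}A_{ij}^2+\sum_i(\mathbb E\omega_i^4-1)A_{ii}^2\le2\|A\|_F^2 .$$
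Since $h\le\Delta$ and $t_0\le2\log_2d$, we have $\beta\le2(\Delta+2)(\log_2d)/h$. This proves the upper bound.

Conversely, let $\omega$ satisfy (3), and let $B$ attain $h$. The flattening $X=\omega_B$ has size $D\times D'$, where $D=d^{|B|}\le D'$, and $\mathbb EXX^\top=D'I$. Apply (3) to $A=M\otimes I$, and sum over an orthonormal basis of symmetric matrices $M$. This gives
$$\mathbb E\|XX^\top\|_F^2\le DD'^2+D(D+1)D'\le3DD'^2 .$$
By (1) and Cauchy–Schwarz, the left side is at least
$$\chi^{-|\partial B|}\,\mathbb E\|X\|_F^4\ge\chi^{-|\partial B|}(DD')^2.$$
Hence $\chi^{|\partial B|}\ge d^{|B|}/3$, and $\chi\ge d^{1/h}/3$. ∎

**Proof of Theorem 2.4.** Apply Lemma 3.1 independently to each patch. Of the $t_v$ bits at $v$, use $t_0$ for the site index, restricted to $d$ values. Use the others as indices of size $2^{a_e}$ on the edges between patches. All remaining edges between patches have dimension one.

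Root the tree. Put $R=2^{r_\tau}$ for a patch with parent link $\tau$, and $R=1$ for the root. Scale each patch by $R^{-1/2}$, and regard it as a matrix $\Gamma$ with $R$ rows. The inner product $\langle a,\omega\rangle$ is obtained by applying these matrices to flattenings of $a$, from the leaves to the root.

Let $X$ be the current flattening, which is independent of the next matrix $\Gamma$, and condition on it. Write $\|\Gamma X\|_F^2=R^{-1}\sum_iY_i$, where $Y_i$ is the contribution of the $i$-th unscaled row. Because the patch is standard to order four,
$$\mathbb EY_i=\|X\|_F^2,\qquad\mathbb EY_iY_j=\|X\|_F^4\ \ (i\ne j),\qquad\mathbb EY_i^2\le3\|X\|_F^4 .$$
The last bound is Minkowski's inequality over the columns of $X$. Each step therefore preserves the second moment of the norm and multiplies the fourth moment by at most $1+2/R$. ∎

### A.3 Spans of network vectors

**Proof of Lemma 3.2.** Write $F=\sum_sx_sA_s$, $P=\sum_sA_sA_s^*$ and $Q=\sum_sA_s^*A_s$. Then $\|A^\rightarrow\|_*=\operatorname{tr}P^{1/2}$ and $\|A^\downarrow\|_*=\operatorname{tr}Q^{1/2}$. For $z\ge0$,
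$$\sqrt z=\frac1\pi\int_0^\infty\log\Bigl(1+\frac z{t^2}\Bigr)dt=\frac2\pi\int_0^\infty\frac z{z+t^2}\,dt.\tag{4}$$

Fix $t>0$ and define
$$L_s=(P+t^2I)^{-1/2}A_s,\qquad P_t=\sum_sL_sL_s^*\preceq I,\qquad Q_t=\sum_sL_s^*L_s\preceq Q/t^2 .$$
Let $\xi_{ab}=x_a\bar x_b-\delta_{ab}$ and $Z=\sum_{a,b}\xi_{ab}L_aL_b^*$. Then $\mathbb EZ=0$, and
$$I+Z=(P+t^2I)^{-1/2}(FF^*+t^2I)(P+t^2I)^{-1/2}\succ0 .$$
By (4),
$$\operatorname{tr}P^{1/2}-\mathbb E\|F\|_*=\frac1\pi\int_0^\infty J_t\,dt,\qquad J_t=\mathbb E\operatorname{tr}\bigl(Z-\log(I+Z)\bigr).\tag{5}$$

For $z>-1$, Jensen's inequality gives
$$z-\log(1+z)=z^2\int_0^1\frac{s\,ds}{1+sz}\ge\frac{z^2}{2+4z/3}.$$
Put $H=2I+4Z/3\succ0$. Expanding $\|H^{-1/2}Z-\alpha H^{1/2}Y\|_F^2\ge0$ shows that, for any random Hermitian $Y$ and real $\alpha$,
$$J_t\ge2\alpha\,\mathbb E\operatorname{tr}ZY-\alpha^2\Bigl(2\,\mathbb E\operatorname{tr}Y^2+\tfrac43\,\mathbb E\operatorname{tr}ZY^2\Bigr).\tag{6}$$

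Choose
$$M=\theta(\theta I+Q_t)^{-1},\qquad Y=\sum_{a,b}\xi_{ab}L_aML_b^*,\qquad\gamma=\operatorname{tr}Q_t^2M .$$
Note that $0\preceq M\preceq I$ and $Q_tM\preceq I$. Wick's formula gives
$$\mathbb E\,\xi_{ab}\xi_{cd}=\delta_{ad}\delta_{bc},\qquad\mathbb E\,\xi_{ab}\xi_{cd}\xi_{ef}=\delta_{bc}\delta_{de}\delta_{fa}+\delta_{ad}\delta_{cf}\delta_{eb}.$$
Consequently,
$$\mathbb E\operatorname{tr}ZY=\gamma,\qquad\mathbb E\operatorname{tr}Y^2=\operatorname{tr}Q_t^2M^2\le\gamma,\qquad\mathbb E\operatorname{tr}ZY^2=\operatorname{tr}Q_t^3M^2+\operatorname{tr}XW^2,$$
where $X$ and $W$ are the Hermitian block matrices with blocks $X_{ij}=L_jL_i^*$ and $W_{ij}=L_jML_i^*$.

We have $\operatorname{tr}Q_t^3M^2\le\gamma$ and $\operatorname{tr}W^2=\operatorname{tr}Q_t^2M^2\le\gamma$. Moreover $X\preceq I$, because Cauchy–Schwarz gives
$$\sum_{i,j}y_i^*L_jL_i^*y_j\le\sum_{i,j}\|L_j^*y_i\|^2=\sum_iy_i^*P_ty_i\le\sum_i\|y_i\|^2 .$$
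Thus $\mathbb E\operatorname{tr}ZY^2\le2\gamma$. Taking $\alpha=3/14$ in (6) yields $J_t\ge3\gamma/14\ge\gamma/5$.

Finally, $\operatorname{tr}Q_t=\operatorname{tr}P_t$ and $Q_t\preceq Q/t^2$ imply
$$\frac\gamma\theta=\operatorname{tr}Q_t-\theta\operatorname{tr}Q_t(\theta I+Q_t)^{-1}\ge\operatorname{tr}P(P+t^2I)^{-1}-\theta\operatorname{tr}Q(Q+\theta t^2I)^{-1}.$$
Substituting into (5) and integrating with (4), we obtain
$$\operatorname{tr}P^{1/2}-\mathbb E\|F\|_*\ge\frac\theta{10}\bigl(\operatorname{tr}P^{1/2}-\sqrt\theta\operatorname{tr}Q^{1/2}\bigr).\qquad∎$$

**Proof of Lemma 3.3.** Let $B_1,\dots,B_p$ attain $\nu$, and let $B_0$ contain the remaining vertices. Treat each $B_j$ as one mode of dimension $D_j=d^{|B_j|}$. For $j\ge1$, put $\rho_j=\chi^{|\partial B_j|}$ and $\theta_j=1/(4\rho_j)$.

Take an orthonormal basis $(f_i)$ of $S$, and form $f=\sum_if_i\otimes e_i$, which has one extra mode. For $J\subseteq\{1,\dots,p\}$, let $f_J$ be the flattening whose rows are indexed by the modes in $J$. Its column space lies in the sum of the column spaces of the corresponding flattenings of the $m$ spanning vectors. By (1), its rank is at most $m\prod_{j\in J}\rho_j$. Since $\|f\|_F^2\le m$,
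$$\|f_J\|_*\le m\prod_{j\in J}\sqrt{\rho_j}.\tag{7}$$

Let $x_j\in\mathbb C^{D_j}$ be independent standard complex Gaussian vectors. Write $f(x_1,\dots,x_j)$ for the contraction of modes $1,\dots,j$ with them. For $J\subseteq\{j+1,\dots,p\}$, set
$$\Phi_j(J)=\mathbb E\|f(x_1,\dots,x_j)_J\|_* .$$
Conditioning on $x_1,\dots,x_{j-1}$ and applying Lemma 3.2 gives
$$\Phi_j(J)\le\Bigl(1-\frac{\theta_j}{10}\Bigr)\Phi_{j-1}(J)+\frac{\theta_j^{3/2}}{10}\Phi_{j-1}(J\cup\{j\}).$$
The nuclear norm of a single row is its Euclidean norm. Unrolling the recursion and using (7),
$$\mathbb E\|f(x_1,\dots,x_p)\|=\Phi_p(\emptyset)\le m\prod_{j=1}^p\Bigl(1-\frac{\theta_j}{10}+\frac{\theta_j^{3/2}\sqrt{\rho_j}}{10}\Bigr)=m\prod_{j=1}^p\Bigl(1-\frac1{80\rho_j}\Bigr).$$

Write $x_j=r_jz_j$, where $z_j$ is uniform on the complex sphere of radius $\sqrt{D_j}$ and independent of $r_j$. Then $\mathbb Er_j^2=1$ and $\mathbb Er_j^4=1+1/D_j$. By Hölder's inequality and the bottleneck condition,
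$$\mathbb Er_j\ge(1+1/D_j)^{-1/2}\ge e^{-1/(160\rho_j)} .$$
Therefore $\mathbb E\|f(z_1,\dots,z_p)\|\le me^{-\nu/160}$.

Draw $z_0$ independently in the same way, and put $z=z_0\otimes\cdots\otimes z_p$. Then $\|z\|^2=N$. Jensen's inequality in $z_0$ gives $\mathbb E\|P_Sz\|\le me^{-\nu/160}$. Let $u$ be the longer of $\operatorname{Re}z$ and $\operatorname{Im}z$, rescaled to length $\sqrt N$. Since $S$ is real, $\|P_Su\|\le\sqrt2\|P_Sz\|$. The law of $u$ does not depend on $S$. ∎

### A.4 Adaptive algorithms

**Lemma A.1.** Suppose a test adaptively reads finitely many linear functionals of its input. Let $Y$ be a standard Gaussian vector, and let $\mathcal L$ be the span of the functionals read on input $Y$. For every fixed $\mu$,
$$\Pr(\text{accept }Y+\mu)-\Pr(\text{accept }Y)\le\Pr\bigl(\|P_{\mathcal L}\mu\|>\tfrac14\bigr)+\tfrac18 .$$

*Proof.* Condition on the random seed, and orthonormalize the functionals in the order they are read. Stop the test just before it reads a functional that would make the projection of $\mu$ longer than $1/4$.

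Given the past, the answer to the next functional $q$ is $\mathcal N(0,1)$ on input $Y$ and $\mathcal N(\langle\mu,q\rangle,1)$ on input $Y+\mu$. By the chain rule, the stopped transcripts have relative entropy at most $1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. Hence
$$\Pr(\text{reject }Y)\le\Pr(\text{stop on }Y)+\tfrac18+\Pr(\text{reject }Y+\mu).$$
Stopping on $Y$ implies $\|P_{\mathcal L}\mu\|>1/4$. ∎

**Proof of Theorem 2.6, norm estimation.** Let $u$ be as in Lemma 3.3, independent of $Y\sim\mathcal N(0,I_N)$. With probability at least $24/25$ we have $\|Y\|^2\le25N$, and then $\|Y+16u\|^2\ge121N$.

Run an $m$-query estimator, and accept if its output exceeds $50N$. The acceptance probabilities on $Y+16u$ and $Y$ differ by at least $1/3-2/25>1/4$. The span $S$ of the queries on input $Y$ is independent of $u$. Lemma A.1, Markov's inequality and Lemma 3.3 give
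$$\tfrac14<64\,\mathbb E\|P_Su\|+\tfrac18\le128\,me^{-\nu/160}+\tfrac18 .$$
Thus $m>e^{\nu/160}/1024$. ∎

**Proof of Theorem 2.6, trace estimation.** Suppose $m$ queries suffice. We may assume $m\le N$, since $\nu\le n$. Put $q=nd\chi^\Delta$, which bounds the number of core entries in a network, and $\eta=64me^{-\nu/160}$.

We use two published facts.

- If $\varphi$ is a polynomial of degree at most $\delta$, the sets $\{y:\varphi(w,y)>0\}$, $w\in\mathbb R^p$, have VC dimension at most $2p\log_2(8e\delta)$ (Goldberg & Jerrum, 1995).
- For a class of VC dimension at most $D$, a sample of size a sufficiently large absolute constant times $D$ estimates all probabilities to within $1/32$, with probability at least $3/4$ (Vapnik & Chervonenkis, 1971).

Apply them to two families. The first consists of the sets $\{y:\|P_Sy\|>\eta\}$, where $S$ is spanned by $m$ linearly independent network vectors. If these vectors are the columns of $\Omega$, the defining inequality is
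$$y^\top\Omega\operatorname{adj}(\Omega^\top\Omega)\Omega^\top y>\eta^2\det(\Omega^\top\Omega).$$
The second consists of the sets $\{y:\langle y,f\rangle^2>\|f\|^2\}$, where $f\neq0$ is a sum of $m$ network vectors. Both families have at most $mq$ parameters and degree at most $2mn+2$.

By Lemma 3.3, each set of the first family has probability at most $1/32$ under $u$. Each set of the second has standard Gaussian measure greater than $1/4$. Draw $K=O(mq\log(2mn))$ independent copies $u_i$ of $u$ and $K$ standard Gaussian vectors $g_i$. By Markov's inequality, $\sum_i\|g_i\|^2\le4KN$ with probability at least $3/4$. Hence there is a fixed matrix $\Psi=[u_1,\dots,u_K,g_1,\dots,g_K]$ such that $\|\Psi\|_F^2\le5KN$ and, for every span $S$ of at most $m$ network vectors,
$$\#\{i:\|P_Su_i\|>\eta\}\le K/16,\qquad\|\Psi^\top f\|\ge\|f\|\quad\text{for all }f\in S.\tag{8}$$
Spans of smaller dimension are covered by extending them with coordinate vectors.

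Let $Y$ be a standard Gaussian in the space of symmetric $2K\times2K$ matrices with the Frobenius inner product. Let $i$ be independent and uniform in $\{1,\dots,K\}$, and set $\lambda=401K^2$. Consider
$$A_0=\Psi(Y+10K\,I)\Psi^\top,\qquad A_1=\Psi(Y+\lambda e_ie_i^\top+10K\,I)\Psi^\top .$$
Since $\mathbb E\|Y\|_F^2\le3K^2$, we have $\|Y\|_F\le10K$ with probability at least $0.97$. On this event both matrices are positive semidefinite, $\operatorname{tr}A_0\le100K^2N$, and $\operatorname{tr}A_1\ge401K^2N$. Accepting estimates above $200K^2N$ therefore gives an acceptance gap greater than $1/4$. On all inputs, we cut the algorithm off after $m$ queries.

A query $\omega$ can be answered by reading the product of the middle matrix with $\Psi^\top\omega$. This is a batch of linear functionals of that matrix. Let $S$ be the span of the queries on $A_0$, and let $\Pi$ project onto $\Psi^\top S$. The projection onto $\mathcal L^\perp$ is $X\mapsto(I-\Pi)X(I-\Pi)$. For $\mu=\lambda e_ie_i^\top$, it follows from (8) that
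$$\|P_{\mathcal L}\mu\|_F^2\le2\lambda^2\|\Pi e_i\|^2=2\lambda^2\sup_{0\ne f\in S}\frac{\langle u_i,f\rangle^2}{\|\Psi^\top f\|^2}\le2\lambda^2\|P_Su_i\|^2 .$$

The index $i$ is independent of $S$. If $\sqrt2\lambda\eta\le1/4$, then (8) and Lemma A.1 bound the acceptance gap by $1/16+1/8$, a contradiction. Hence $e^{\nu/160}=O(mK^2)=O(m^5q^4)$. Taking logarithms completes the proof. ∎

### A.5 Grids

**Proof of Theorem 2.7, upper bound.** Take $\Delta=2k$. For an integer $1\le s\le\ell$, divide each axis into intervals with lengths in $[s,2s)$. Use the resulting boxes as patches, with any spanning tree of their adjacency graph. Put $a_e=st_0$ on every edge between boxes adjacent in the tree. Each link contains at least $s^{k-1}$ edges, so $r_\tau\ge s^kt_0$.

Let $U$ be a box, let $B\subseteq U$ satisfy $|B|\le2|U|/3$, and write $e_B=|E(B,U\setminus B)|$. Join each ordered pair of vertices of $U$ by changing the coordinates in a fixed order. An edge along a side of length $s_i$ lies on at most $(s_i^2/2)(|U|/s_i)\le s|U|$ of these paths. At least $|B||U|/3$ paths start in $B$ and end outside it. Hence $|B|\le3s\,e_B$.

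Next, fix a face of the box. A line perpendicular to that face and starting in $B$ either contains a cut edge or has at least $s$ vertices in $B$. So $B$ has at most $e_B+|B|/s\le4e_B$ vertices on the face. Summing over the $2k$ faces,
$$t(B)\le t_0|B|+8k\,st_0\,e_B\le(8k+3)st_0\,e_B .$$

The congestion is therefore at most $(8k+3)st_0$. With $b_0=12\sigma(8k+3)$, Theorem 2.4 gives a probe with bond dimension at most $d^{b_0s}$ and
$$\kappa\le3\exp\bigl(2n\,d^{-s^k}\bigr).$$
Choose $s=\min(\ell,\lfloor b/b_0\rfloor)$. If $s=\ell$, there is one patch and $\kappa\le3$. Otherwise $s\ge b/(2b_0)$. In both cases, (2) gives the claim with $c=(2b_0)^{-k}$. ∎

**Proof of Theorem 2.7, lower bound.** Put $s=\lceil2kb\rceil+7\le(2k+8)b$. A cube $B$ of side $s$ has $|\partial B|\le2ks^{k-1}$. Hence $\chi^{|\partial B|}\le d^{s^k-7}$, and $B$ is a bottleneck.

If $n\,d^{-4s^k}\le1$, both claims are trivial once $C\ge4(2k+8)^k$. Otherwise $s\le\ell$, and the grid contains at least $n/(2s)^k$ disjoint cubes of side $s$. Since $s\ge8$, we have $(2s)^k\le2^{s^k}$ and $800\le2^{2s^k}$. Therefore
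$$\nu/800\ge n\,d^{-4s^k}.$$
In this case also $d\chi^{2k}\le d^{s}\le n$, so $\log(nd\chi^\Delta)\le2\log n$. Theorem 2.6 now gives both claims for a sufficiently large $C$. ∎

**Proof of Remark 2.9.** Choose $s$ in the upper bound with $s^k=\Theta(\log n)$. Each patch $U$ then has $|U|=O(\log n)$ and $t(U)=O(\log n)$. A random choice of checks succeeds with probability at least $(2/3)^{|U|}=n^{-O(1)}$.

Independence of the checks is tested by Gaussian elimination. When it holds, the code has dimension $t(U)+\sigma|U|=O(\log n)$. Enumerating the code verifies (ii) and lists all entries of the patch tensor in polynomial time. The probe is then an explicit tree network of polynomial size, which can be contracted with a Kronecker vector from the leaves to the root. ∎
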